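# Sharp incompatibility boundaries for continuous, scale-invariant and local community quality functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Browet, Hendrickx and Sarlette proved that a continuous and scale-invariant quality function, on weighted graphs without self-loops, cannot make every partition strictly optimal if it is relatively consistent or if it is 0-local. We determine exactly which sets of partitions can be made strictly optimal when all four properties are imposed.

We then find the largest fraction of the partitions of $N$ nodes that a continuous and scale-invariant quality function can make strictly optimal. Under 0-locality this fraction tends to $1/2$. If every comparison of two partitions uses only the weights in the region where they differ, it is asymptotic to $\sqrt{2/(\pi\ln N)}$. If the comparison also ignores the communities outside that region, it is asymptotic to $(\ln N)^2/N$. The upper bounds need no consistency axiom, and relatively consistent functions attain all three rates.

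## I. Introduction

An impossibility theorem for community detection shows that some requirement must be relaxed, but it need not show by how much. Kleinberg [1] answered both questions for functions that map distances to a single partition. He showed that richness, scale invariance and consistency are incompatible, and that the ranges allowed by the last two axioms are exactly the antichains of the refinement order.

Most community detection methods instead maximize a quality function, and axioms for such functions were proposed in [2, 3]. Browet, Hendrickx and Sarlette [4] showed that an impossibility survives in this setting. For a continuous and scale-invariant function on graphs without self-loops, they found two obstructions:

- Under relative consistency, the one-community partition and the all-singletons partition cannot both be made strictly optimal. This is their main theorem.
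- Under 0-locality, the same holds for two partitions that differ only by splitting a two-node community.

They also constructed a function $f_A$ that has all four properties and reaches every partition with at most one singleton. These partitions form a fraction of about $(\ln N)^2/N$ of the total, so a wide gap remained between the negative and positive results. Under the weaker 1-locality there is no gap, since their function $f_B$ misses only one partition.

Later work has obtained positive results by changing the consistency axiom [6, 7], restricting the input to unweighted graphs [8], or returning a hierarchy [9]. To our knowledge, none of it narrows this gap.

In this paper we close the gap. Theorem 1 characterizes, for every $N$, the sets of partitions for which richness is compatible with continuity, scale invariance, relative consistency and 0-locality. It also gives characterizations for the value-based locality of [4] and for the strong locality of [3, 5], where further obstructions appear.

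Theorem 2 strengthens the impossibility itself, assuming continuity and scale invariance but no consistency. Under 0-locality, asymptotically half of all partitions must be given up. If locality applies to all comparisons, and not only to splitting one community in two, then *almost all* partitions must be given up. Theorem 3 shows that these bounds are sharp, including their leading constants.

Several ingredients come from earlier work. The rescaling argument is that of [1, 4], and our constructions start from $f_A$. Our use of ties is in the spirit of Debreu's work on separable preferences [10]. Reversing coordinates to obtain an antichain is a device of Erdős [11], and we use the Sperner theorem for product measures of Yehuda and Yehudayoff [12].

## II. Properties of quality functions

Fix $V=\{1,\dots,N\}$ with $N\ge2$. An *edge* is any two-element subset of $V$. A graph is a vector $W=(W_e)$ of nonnegative edge weights, and it is *positive* if all its weights are.

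Let $\Pi$ be the set of partitions of $V$ and $B_N=|\Pi|$. The one-community and all-singletons partitions are $\sigma^g$ and $\sigma^s$. We write $E(\sigma)$ for the set of edges inside communities of $\sigma$, and $D(\sigma,\tau)$ for the union of the communities that belong to exactly one of $\sigma,\tau$. To *dissolve* a community is to replace it by singletons.

A value function assigns a real number $f(W,\sigma)$ to every graph and partition. Its comparisons are recorded by
$$T_{\sigma\tau}(W)=\operatorname{sgn}\big(f(W,\sigma)-f(W,\tau)\big).$$
The first five properties are those of [4], written in this notation.

**Property 1 (continuity).** Each map $W\mapsto f(W,\sigma)$ is continuous.

**Property 2 (scale invariance).** $T_{\sigma\tau}(\alpha W)=T_{\sigma\tau}(W)$ for all $\alpha>0$.

**Property 3 ($k$-locality).** Suppose $\tau$ arises from $\sigma$ by splitting one community $C$ in two. Whether $T_{\sigma\tau}(W)\ge0$ is determined by the weights of the edges inside $C$ if $k=0$, and of the edges meeting $C$ if $k=1$.

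**Property 4 (richness for $\Sigma\subseteq\Pi$).** For each $\sigma\in\Sigma$, some $W$ satisfies $f(W,\sigma)>f(W,\tau)$ for all $\tau\in\Sigma\setminus\{\sigma\}$.

If this can be achieved against all $\tau\in\Pi\setminus\{\sigma\}$, we call $f$ *absolutely rich* for $\Sigma$.

**Property 5 (relative consistency).** If $T_{\sigma\tau}(W)=1$, this remains true after raising weights in $E(\sigma)\setminus E(\tau)$ and lowering weights in $E(\tau)\setminus E(\sigma)$, with all other weights fixed.

These are exactly the changes that are consistent improvements for $\sigma$ and whose reversals are consistent improvements for $\tau$, as required in [4].

Property 3 concerns only splits. It does not require the decision to move a node between two communities to be local, for example. The next property applies the same principle to every comparison.

**Property 6 (regional locality).** $T_{\sigma\tau}(W)$ depends only on the weights inside $D(\sigma,\tau)$.

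Regional locality implies 0-locality. It follows from each of two existing notions:

- *Value-0-locality* [4, Remark R1]: the difference $f(W,\sigma)-f(W,\tau)$ depends only on the weights inside $D(\sigma,\tau)$.
- *Strong locality* [3, 5], here on a fixed node set: Property 6 holds, and $T_{\sigma\tau}$ is unchanged when the nodes outside $D(\sigma,\tau)$ are repartitioned in the same way in $\sigma$ and $\tau$.

We do not assume invariance under relabeling of the nodes. Table I summarizes the counting results.

| Locality | Rich for $\Sigma$ | Absolutely rich for $\Sigma$ |
|---|---|---|
| none, or 1-locality [4] | $1-1/B_N$ | $1-1/B_N$ |
| 0-locality | $\sim 1/2$ | $\sim 1/2$ |
| regional | $\sim\sqrt{2/(\pi\ln N)}$ | $\sim\sqrt{2/(\pi\ln N)}$ |
| strong | $\sim\sqrt{2/(\pi\ln N)}$ | $\sim(\ln N)^2/N$ |

*Table I. The largest value of $|\Sigma|/B_N$ under Properties 1, 2 and 5. The last three rows are proved below and also hold without Property 5.*

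## III. Impossibility results

We first isolate the perturbation and rescaling arguments of [4].

**Lemma 1.** *Let $f$ satisfy Properties 1 and 2.*

*(i) The graphs witnessing richness or absolute richness can be taken positive. If $f$ is rich for $\Sigma$ and $\sigma\neq\tau$ lie in $\Sigma$, then $T_{\sigma\tau}$ takes each of the values $-1,0,1$ on positive graphs.*

*(ii) A function of positive graphs that is invariant under scaling and nondecreasing in every weight is constant.*

*(iii) If Property 5 holds and $T_{\sigma\tau}$ depends only on the weights in $E(\sigma)\setminus E(\tau)$, then it cannot take both values $\pm1$ on positive graphs.*

*Proof.* Finitely many strict inequalities survive a small increase of all weights. The intermediate value theorem then supplies the value $0$, which proves (i). Any two positive graphs satisfy $\rho W\ge W'$ and $\rho W'\ge W$ for large $\rho$, which proves (ii). For (iii), apply (ii) to the indicator of $T_{\sigma\tau}=1$. ∎

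### III.1. The exact boundaries

Consider the following conditions on $\Sigma$.

- **(C1)** $\Sigma$ does not contain both $\sigma^g$ and $\sigma^s$.
- **(C2)** No member arises from another by dissolving a single two-node community.
- **(C3)** No member arises from another by dissolving one or more communities.
- **(C4)** No community of size at least two in one member consists of singletons of another member.

**Theorem 1.** *Let $N\ge2$ and $\emptyset\ne\Sigma\subseteq\Pi$. There is a value function that satisfies Properties 1, 2 and 5 and is*

*(a) 0-local and rich for $\Sigma$, if and only if (C1) and (C2) hold;*

*(b) value-0-local and rich for $\Sigma$, if and only if (C3) holds;*

*(c) strongly local and absolutely rich for $\Sigma$, if and only if (C4) holds.*

*In (a), the function can be chosen so that $\Sigma$ is exactly the set of partitions that are strictly optimal for some graph. If Property 5 is dropped from (a), the condition becomes (C2) alone.*

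The necessity in (a) is due to [4], and the sufficiency shows that their properties create no further obstruction. Part (b) is an analogue of Kleinberg's antichain theorem, with dissolution in place of refinement. We prove necessity here and sufficiency in Section IV.

*Proof of necessity.* (a) Every edge lies in $E(\sigma^g)\setminus E(\sigma^s)$, so Lemma 1(i) and (iii) give (C1). Suppose that $\tau$ arises from $\sigma$ by dissolving a two-node community $e$. Whether $T_{\sigma\tau}\ge0$ depends on $W_e$ alone, so by scaling it is the same for all positive graphs. Lemma 1(i) now gives (C2), without Property 5.

(b) Suppose that $\tau$ arises from $\sigma$ by dissolving $C_1,\dots,C_t$. Dissolving them one at a time writes $f(W,\sigma)-f(W,\tau)$ as a sum whose $i$th term depends only on the weights inside $C_i$. All these edges lie in $E(\sigma)\setminus E(\tau)$. By Lemma 1(i) and (iii), $\sigma$ and $\tau$ cannot both belong to $\Sigma$.

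(c) Suppose that a community $C$ of $\sigma\in\Sigma$, with $|C|\ge2$, consists of singletons of $\tau\in\Sigma$. Let $\sigma'$ be $\sigma$ with $C$ dissolved, and let $\tau'$ be $\tau$ with $C$ made into one community. Strong locality gives $T_{\sigma\sigma'}=T_{\tau'\tau}$, and this function depends only on the weights inside $C$. It equals $1$ at a positive graph where $\sigma$ is strictly optimal, and $-1$ at one where $\tau$ is. This contradicts Lemma 1(iii). ∎

### III.2. How many partitions must be given up

Let $L_N$ be the number of partitions with at most one singleton.

**Theorem 2.** *Let $f$ satisfy Properties 1 and 2 and be rich for $\Sigma$.*

*(a) If $f$ is 0-local, then $|\Sigma|\le\big(\tfrac12+O((\ln N)^{-1/2})\big)B_N$.*

*(b) If $f$ is regionally local, then*
$$|\Sigma|\le(1+o(1))\sqrt{\frac{2}{\pi\ln N}}\;B_N.$$

*(c) If $f$ is strongly local and absolutely rich for $\Sigma$, then $|\Sigma|\le L_N$, where $L_N\sim(\ln N)^2B_N/N$.*

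*The error terms refer to $N\to\infty$ and are uniform in $f$ and $\Sigma$.*

For (a) and (b), we generate a uniformly random partition in stages. First reveal its communities of size at least three. Let $U$ be the set of remaining nodes, with $|U|=2n+\iota$ and $\iota\in\{0,1\}$. The conditional probability $w_k$ of having $n-k$ two-node communities and $2k+\iota$ singletons satisfies
$$w_k\ \propto\ \frac{1}{(2k+\iota)!\,(n-k)!\,2^{n-k}},\qquad 0\le k\le n.\tag{1}$$

Next choose a uniformly random set $M$ of $n$ disjoint pairs in $U$. For $Z\subseteq M$, let $\sigma_Z$ consist of the revealed communities, the pairs in $M\setminus Z$, and singletons. Thus $Z$ lists the dissolved pairs. Finally draw $Z$ from the law
$$\nu(Z)=w_{|Z|}\Big/\binom n{|Z|}.$$
Permutations of $U$ act transitively on the outcomes with a given $|Z|$, so $\sigma_Z$ is uniform on $\Pi$. Consequently
$$\frac{|\Sigma|}{B_N}=\mathbb E\,\nu(\mathcal S),\qquad \mathcal S=\{Z\subseteq M:\sigma_Z\in\Sigma\},\tag{2}$$
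where the expectation is over the revealed communities and $M$.

Put $\mu=\sqrt{n/2}$. For $n\ge1$, let $\nu_0$ be the law that includes each pair of $M$ independently with probability $p=\mu/n=1/(2\mu)$. Define $r$ by $re^r=N$, so that $r\sim\ln N$. The following estimates are proved in Appendix A.

**Lemma 2.** *(i) The sequence $(w_k)$ is unimodal. As $n\to\infty$, its maximum and all its terms with $|k-\mu|\le\mu^{2/5}$ are $(1+o(1))(\pi\mu)^{-1/2}$. Uniformly over families $\mathcal S$,*
$$\nu(\mathcal S)\le(\sqrt2+o(1))\,\nu_0(\mathcal S)+o(1/\mu).$$

*(ii) With probability $1-O(r^{-2/3})$, we have $2\mu=r+O(r^{1/3})$.*

*(iii) $L_N\sim r^2B_N/N$.*

*Proof of Theorem 2(a).* Let $d_k$ be the proportion of the $k$-subsets of $M$ that lie in $\mathcal S$, and set $d_{n+1}=w_{-1}=0$. By (C2), a random $k$-subset and a random one-element extension of it are never both in $\mathcal S$. Hence $d_k+d_{k+1}\le1$, and unimodality gives
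$$2\nu(\mathcal S)=\sum_{k=0}^n w_k(d_k+d_{k+1})+\sum_{k=0}^n(w_k-w_{k-1})d_k\le1+\max_kw_k.$$
The bound follows from (2) and Lemma 2. ∎

*Proof of Theorem 2(c).* Fix a pair $e$, and compare any partition having $e$ as a community with the partition in which $e$ is dissolved. By strong locality and scale invariance, the outcome is the same for all such partitions and all positive graphs. Call $e$ *attractive* if keeping it is strictly better.

Each $\sigma\in\Sigma$ is strictly optimal at a positive graph. Its two-node communities are therefore attractive, and no two of its singletons form an attractive pair. Pair up its singletons arbitrarily until at most one remains. We can recover $\sigma$ from the result by dissolving the two-node communities that are not attractive. This defines an injection from $\Sigma$ into a set of size $L_N$, and Lemma 2(iii) gives the asymptotics. ∎

### III.3. The bound under regional locality

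Theorem 2(b) cannot be deduced from (C3), because regional locality does not force that condition. For $N=4$, give $\{\{1,2\},\{3,4\}\}$ the value $W_{12}+W_{34}$, give $\sigma^s$ the value $W_{13}$, and give every other partition the value $-1$. This function has Properties 1, 2, 5 and 6, and it is rich for these two partitions. We will show that an antichain structure appears once a negligible part of $\mathcal S$ is removed.

Throughout this subsection, $f$ satisfies the hypotheses of Theorem 2(b), the revealed communities and $M$ are fixed, and all graphs are positive. We abbreviate $T_{\sigma_X\sigma_Y}$ to $T_{XY}$. This function depends only on the weights inside the union of the pairs in the symmetric difference $X\triangle Y$.

Fix $e\in M$, and let $W^{[a]}$ be $W$ with $W_e$ multiplied by $a>0$. For distinct $X,Y\in\mathcal S$, say that $T_{XY}$ has *direction* $\varepsilon\in\{-1,0,1\}$ at $e$ if
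$$T_{XY}(W)=0\quad\Longrightarrow\quad T_{XY}(W^{[a]})=\varepsilon\operatorname{sgn}(a-1)\ \text{ for all }a>0.$$
There is at most one direction, since $T_{XY}$ has a zero. If the direction is $0$ or $1$, then $T_{XY}$ is nondecreasing in $W_e$. Indeed, the definition gives this on every line $a\mapsto W^{[a]}$ that contains a zero, and on the other lines the sign is constant by continuity.

The next lemma, proved in Appendix B, derives monotonicity from locality. It is the reason that no consistency axiom is needed.

**Lemma 3.** *Let $X,Y,Z\in\mathcal S$ satisfy $(X\triangle Y)\cap(X\triangle Z)=\{e\}$. Then $T_{XY}$ does not depend on any edge with exactly one endpoint in $e$. Moreover, $T_{XY}$ and $T_{XZ}$ both have a direction at $e$, and these directions agree.*

Now set aside a subset $H\subseteq M$. For $Z\in\mathcal S$ and $e\in Z\setminus H$, a *substitute* for $e$ is a pair $e'\in H\setminus Z$ such that
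$$Z^{e\to e'}:=(Z\setminus\{e\})\cup\{e'\}\in\mathcal S.$$
Call $Z\in\mathcal S$ *good* if every $e\in Z\setminus H$ has at least two substitutes. For $K\subseteq H$, let $\mathcal G_K$ be the family of good sets $Z$ with $Z\cap H=K$.

**Lemma 4.** *For each $K\subseteq H$ there is $R\subseteq M\setminus H$ such that the sets $(Z\setminus H)\triangle R$, for $Z\in\mathcal G_K$, form an antichain under inclusion.*

*Proof.* Let $Z\in\mathcal G_K$ and $e\in Z\setminus H$. Applying Lemma 3 to any two substitutes shows that all the functions $T_{Z,Z^{e\to e'}}$ have a common direction $\varepsilon(Z,e)$ at $e$.

We claim that this direction does not depend on $Z\in\mathcal G_K$. Let $Z_1\neq Z_2$ be members containing $e$. Choose distinct substitutes $e_1,e_2\in H\setminus K$ for $e$ in $Z_1,Z_2$ respectively, and put $Y_i=Z_i^{e\to e_i}$.

Start from a zero of $T_{Z_1Z_2}$. This comparison involves no node of $e$, $e_1$ or $e_2$. For $i=1,2$, overwrite the weights inside $e\cup e_i$ by those of a zero of $T_{Z_iY_i}$, rescaled to have weight $1$ on $e$. The two regions share only the edge $e$, so the four partitions now tie. Neither $Z_1\triangle Z_2$ nor $Y_1\triangle Y_2$ contains $e$. Varying $W_e$ therefore keeps $Z_1$ tied with $Z_2$ and $Y_1$ tied with $Y_2$. It follows that $\varepsilon(Z_1,e)=\varepsilon(Z_2,e)$.

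Write $\varepsilon(e)$ for the common value, with $\varepsilon(e)=0$ if no member contains $e$. Set $R=\{e\in M\setminus H:\varepsilon(e)=-1\}$.

Take distinct $Z,Z'\in\mathcal G_K$, and let $e\in Z\setminus Z'$. Any substitute $e'$ lies in $H$, so $(Z\triangle Z')\cap\{e,e'\}=\{e\}$. By Lemma 3, $T_{ZZ'}$ ignores the edges with exactly one endpoint in $e$ and has direction $\varepsilon(e)$ at $e$. For $e\in Z'\setminus Z$ the same holds with direction $-\varepsilon(e)$. In particular, $T_{ZZ'}$ depends only on the weights $W_e$ with $e\in Z\triangle Z'$.

Suppose that $(Z'\setminus H)\triangle R\subseteq(Z\setminus H)\triangle R$. Then $Z\setminus Z'$ is disjoint from $R$, and $Z'\setminus Z\subseteq R$. All the directions of $T_{ZZ'}$ are thus $0$ or $1$, so it is nondecreasing in every weight. It is constant by Lemma 1(ii), contradicting Lemma 1(i). ∎

*Proof of Theorem 2(b).* We first choose $H$ so that few members of $\mathcal S$ fail to be good. Include each pair in $H$ independently with probability $\eta=\mu^{-1/4}$. For $Y\subseteq M$, let $h(Y)$ be the number of $e\in M\setminus Y$ with $Y\cup\{e\}\in\mathcal S$.

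Fix $Z\in\mathcal S$ and $e\in Z$, and put $Y=Z\setminus\{e\}$. The number $\zeta$ of pairs $e'\in H\setminus Z$ with $Z^{e\to e'}\in\mathcal S$ is binomial with parameters $h(Y)-1$ and $\eta$. Hence
$$\Pr(\zeta\le1)\le2\,\mathbb E\frac1{1+\zeta}=\frac{2\big(1-(1-\eta)^{h(Y)}\big)}{\eta\,h(Y)}\le\frac2{\eta\,h(Y)}.$$
Each $Y$ arises from exactly $h(Y)$ choices of $(Z,e)$, and $\nu_0(Z)=\nu_0(Y)\,p/(1-p)$. The expected $\nu_0$-mass of the members that are not good is therefore at most
$$\frac{2p}{(1-p)\eta}=O(\mu^{-3/4}).$$
By Markov's inequality, we can fix $H$ with $|H|\le3\eta n$ for which this mass is $O(\mu^{-3/4})$.

To bound the good members, we use the following theorem [12]. If a random subset $Q$ of a finite set contains the elements independently, with probabilities in $(0,1)$, then every antichain $\mathcal A$ satisfies
$$\Pr(Q\in\mathcal A)\le\max_\ell\Pr(|Q|=\ell).$$
Let $v=\operatorname{Var}|Q|$. Fourier inversion and the inequality $|1-q+qe^{it}|\le e^{-q(1-q)(1-\cos t)}$ bound the right side by
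$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v(1-\cos t)}\,dt=\frac{1+o(1)}{\sqrt{2\pi v}}\qquad(v\to\infty).$$

Draw $Z$ from $\nu_0$, condition on $Z\cap H=K$, and take $Q=(Z\setminus H)\triangle R$ with $R$ from Lemma 4. The inclusion probabilities are $p$ or $1-p$, so
$$v=(n-|H|)\,p(1-p)=(1+o(1))\mu$$
for every $K$. Averaging over $K$ and adding the members that are not good, we obtain
$$\nu_0(\mathcal S)\le\frac{1+o(1)}{\sqrt{2\pi\mu}}+O(\mu^{-3/4})=\frac{1+o(1)}{\sqrt{2\pi\mu}}.$$
Lemma 2(i) turns this into $\nu(\mathcal S)\le(1+o(1))(\pi\mu)^{-1/2}$. By (2) and Lemma 2(ii),
$$\frac{|\Sigma|}{B_N}\le(1+o(1))\sqrt{\frac2{\pi r}}+O(r^{-2/3}),$$
which is the claimed bound because $r\sim\ln N$. ∎

## IV. New value functions

We now prove the sufficiency in Theorem 1 and the sharpness of Theorem 2. All the constructions start from the following case of the function introduced in [4]:
$$f_A(W,\sigma)=\sum_{C\in\sigma}\frac2{|C|}\sum_{e\subseteq C}W_e.$$
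It is nonnegative and linear in $W$, so it has Properties 1 and 2. Common communities cancel in $f_A(W,\sigma)-f_A(W,\tau)$, so it is value-0-local and strongly local. In this difference, the coefficient of $W_e$ is at least $2/N$ on $E(\sigma)\setminus E(\tau)$ and at most $-2/N$ on $E(\tau)\setminus E(\sigma)$. This gives Property 5.

### IV.1. Antichains for dissolution

Write $\sigma\preceq\tau$ if $\sigma$ arises from $\tau$ by dissolving zero or more communities. Let $I^\sigma$ be the graph with weight $1$ on $E(\sigma)$ and $0$ elsewhere. The next lemma refines the richness computation in [4].

**Lemma 5.** *The maximizers of $f_A(I^\sigma,\cdot)$ are exactly the partitions $\tau\succeq\sigma$.*

*Proof.* We have
$$f_A(I^\sigma,\tau)=\sum_{S\in\sigma}\ \sum_{\substack{C\in\tau\\ C\cap S\ne\emptyset}}\frac{|S\cap C|}{|C|}\big(|S\cap C|-1\big)\le\sum_{S\in\sigma}(|S|-1).$$
Equality holds exactly when each $S$ meets a single $C$, with $C=S$ whenever $|S|\ge2$. This says that $\tau\succeq\sigma$. ∎

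*Sufficiency in Theorem 1(b).* Under (C3), Lemma 5 shows that $\sigma\in\Sigma$ beats every other member of $\Sigma$ at $I^\sigma$. Thus $f_A$ is rich for $\Sigma$. ∎

### IV.2. Penalizing unlisted communities

*Sufficiency in Theorem 1(c).* Let $\beta(\tau)$ count the communities of $\tau$ that have at least two nodes and occur in no member of $\Sigma$. Define
$$f(W,\tau)=\frac{f_A(W,\tau)}{1+f_A(W,\tau)}-\beta(\tau).$$
This continuous function ranks partitions first by $-\beta$ and then by $f_A$. Both criteria are sums over communities, and the first ignores $W$. Hence $f$ is scale invariant, strongly local and relatively consistent.

Let $\sigma\in\Sigma$, so that $\beta(\sigma)=0$. By Lemma 5, a partition $\tau\ne\sigma$ that does at least as well at $I^\sigma$ must satisfy $\beta(\tau)=0$ and $\tau\succeq\sigma$. It then has a community of size at least two that occurs in a member of $\Sigma$ and consists of singletons of $\sigma$. Condition (C4) excludes this. ∎

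### IV.3. Breaking ties without losing 0-locality

Under (C1) and (C2), members of $\Sigma$ may still tie at $I^\sigma$. We break these ties by a small bonus, placed where it cannot alter a decision to split.

*Sufficiency in Theorem 1(a).* For $\sigma\in\Sigma$, put $\hat\sigma=\sigma^g$ if $\sigma=\sigma^s$, and $\hat\sigma=\sigma$ otherwise. Set
$$\ell_\sigma(W)=f_A(W,\hat\sigma),\qquad J^\sigma=I^{\hat\sigma}.$$
By (C1), the $J^\sigma$ are distinct nonzero vectors with entries in $\{0,1\}$. Let $\|\cdot\|$ be the maximum norm.

Call two partitions *adjacent* if one arises from the other by splitting a community in two. If $\sigma,\tau\in\Sigma$ are adjacent, the split community has at least three nodes by (C2). Each of the two partitions then has a non-singleton community that the other lacks. So neither is $\sigma^s$, and they are incomparable for $\preceq$. Lemma 5 gives $\ell_\sigma(J^\sigma)>\ell_\tau(J^\sigma)$. We can therefore fix $\delta\in(0,1/2]$ such that, for all adjacent $\sigma,\tau\in\Sigma$,
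$$\|W-J^\sigma\|<\delta\quad\Longrightarrow\quad\ell_\sigma(W)>\ell_\tau(W).\tag{3}$$

Define
$$\varphi_\sigma(W)=\max\Big\{0,\ \delta\|W\|-\big\|W-\|W\|J^\sigma\big\|\Big\}$$
and
$$f(W,\sigma)=\begin{cases}\ell_\sigma(W)+\dfrac{\varphi_\sigma(W)}{3N^2},&\sigma\in\Sigma,\\[2mm]-1,&\sigma\notin\Sigma.\end{cases}$$
Each $\varphi_\sigma$ is homogeneous of degree one and 3-Lipschitz. It is positive exactly when $W\neq0$ and $W/\|W\|$ is at distance less than $\delta$ from $J^\sigma$. At most one bonus is thus positive at any graph.

The function $f$ is continuous. Its values on $\Sigma$ are nonnegative, so comparisons involving a partition outside $\Sigma$ do not depend on $W$. It remains to check comparisons within $\Sigma$, where scale invariance follows from homogeneity.

*Locality.* Let $\sigma,\tau\in\Sigma$ be adjacent. By (3), a positive bonus can go only to the one that already has the strictly larger $\ell$. Hence $T_{\sigma\tau}$ is the same for $f$ as for $f_A$, and $f$ is 0-local.

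*Relative consistency.* Let $e\in E(\sigma)\setminus E(\tau)$ lie in the community $C$ of $\sigma$. Its coefficient in $\ell_\sigma-\ell_\tau$ is $2/|C|$ if $\tau\ne\sigma^s$. If $\tau=\sigma^s$, the coefficient is $2/|C|-2/N$, and $|C|\le N-1$ by (C1). In both cases it is at least $2/N^2$. Symmetrically, the coefficients on $E(\tau)\setminus E(\sigma)$ are at most $-2/N^2$.

A change from $W$ to $W'$ as in Property 5 therefore raises $\ell_\sigma-\ell_\tau$ by at least $2\|W'-W\|/N^2$. The two bonus terms together change by at most $6\|W'-W\|/(3N^2)$, which is the same amount. So $f(\cdot,\sigma)-f(\cdot,\tau)$ does not decrease.

*Richness.* At $J^\sigma$, Lemma 5 gives $\ell_\sigma\ge\ell_\tau$ for all $\tau\in\Sigma$, and only $\sigma$ receives a bonus. Thus $\sigma$ is strictly optimal in $\Pi$. Partitions outside $\Sigma$ are never optimal.

Finally, drop Property 5 and assume only (C2). The remaining case is $\sigma^g,\sigma^s\in\Sigma$, which forces $N\ge3$. Apply the construction to $\Sigma'=\Sigma\setminus\{\sigma^s\}$. With $W_{\min}$ and $W_{\max}$ the smallest and largest weights, redefine
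$$f(W,\sigma^s)=\max\Big\{0,\ \max_{\sigma\in\Sigma'}f(W,\sigma)+\min\{W_{\min},W_{\max}-W_{\min}\}-\tfrac14W_{\max}\Big\}.$$
This value is continuous, homogeneous and nonnegative. No member of $\Sigma$ is adjacent to $\sigma^s$, so 0-locality is preserved. At $J^\sigma$, for $\sigma\in\Sigma'$, the inner minimum vanishes and $f(J^\sigma,\sigma)>0$, so $\sigma$ remains strictly optimal. The partition $\sigma^s$ is strictly optimal whenever $W_{\min}=1$ and $W_{\max}=2$. ∎

### IV.4. Attaining the bounds

**Theorem 3.** *For $N\ge3$, there are value functions that satisfy Properties 1, 2 and 5 and are, respectively:*

*(a) 0-local and absolutely rich for at least $B_N/2-1$ partitions;*

*(b) regionally local and absolutely rich for $(1+o(1))\sqrt{2/(\pi\ln N)}\,B_N$ partitions;*

*(c) strongly local and absolutely rich for $L_N$ partitions.*

*If ordinary richness suffices in (b), the function can be taken value-0-local and strongly local.*

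Part (c) is Theorem 3 of [4]. Together with Theorem 2(c), it shows that no continuous, scale-invariant and strongly local function makes more partitions strictly optimal than $f_A$ does.

*Proof.* (a) Divide $\Pi$ according to the parity of the number of communities. Take a class of size at least $B_N/2$ and remove $\sigma^s$ if it is present. The resulting set satisfies (C1) and (C2), so Theorem 1(a) applies.

(b) Let $\Sigma$ consist of the partitions with $\lfloor r\rfloor$ or $\lfloor r\rfloor+1$ singletons. Dissolving a non-singleton community creates at least two singletons. Hence (C3) holds and $f_A$ is rich for $\Sigma$. Replacing its values outside $\Sigma$ by $-1$ makes it absolutely rich and preserves Properties 1, 2, 5 and 6.

To count $\Sigma$, recall that $\sigma_Z$ has $2|Z|+\iota$ singletons. On the event of Lemma 2(ii), the family $\mathcal S$ therefore consists of all sets of one size $k$, with $|k-\mu|=O(r^{1/3})$. Lemma 2(i) gives $\nu(\mathcal S)=w_k\sim\sqrt{2/(\pi r)}$, and (2) gives the count.

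(c) A partition with at most one singleton is maximal for $\preceq$. By Lemma 5, $f_A$ is absolutely rich for these partitions. ∎

## V. Conclusion

For the five properties of [4], with 0-locality, conditions (C1) and (C2) describe the whole incompatibility, and asymptotically half of all partitions can be kept. Among continuous and scale-invariant functions, extending locality to every comparison leaves only a vanishing fraction. Dropping relative consistency changes none of the three rates in Theorem 2.

For regional locality we have determined the largest admissible size asymptotically, but we have not characterized the individual admissible sets. The example in Section III.3 shows that they include sets which are not antichains for dissolution.

## Appendix A: Proof of Lemma 2

(i) Let $b_k=\nu_0(|Z|=k)$. From (1) and the binomial formula,
$$\frac{w_{k+1}}{w_k}=\frac{2(n-k)}{(2k+\iota+1)(2k+\iota+2)},\qquad\frac{b_{k+1}}{b_k}=\frac{(n-k)p}{(k+1)(1-p)}.$$
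Both ratios decrease with $k$, so both sequences are unimodal.

Write $k=\mu+x$ and recall that $n=2\mu^2$. In the window $|x|\le\mu^{3/5}$, the logarithms of these ratios are $-2x/\mu$ and $-x/\mu$, up to errors $O(x^2/\mu^2+1/\mu)$. Summing from $k_0=\lfloor\mu\rfloor$ gives
$$\ln\frac{w_k}{w_{k_0}}=-\frac{x^2}\mu+O(\mu^{-1/5}),\qquad\ln\frac{b_k}{b_{k_0}}=-\frac{x^2}{2\mu}+O(\mu^{-1/5}).$$
By unimodality, for large $\mu$ each term outside the window is at most $e^{-\mu^{1/5}/3}$. There are $O(\mu^2)$ such terms, so their sum is $o(1/\mu)$. Normalizing, we obtain uniformly in the window
$$w_k\sim\frac{e^{-x^2/\mu}}{\sqrt{\pi\mu}},\qquad b_k\sim\frac{e^{-x^2/(2\mu)}}{\sqrt{2\pi\mu}}.$$
In particular $w_k\le(\sqrt2+o(1))b_k$ there. Since $\nu(Z)/\nu_0(Z)=w_{|Z|}/b_{|Z|}$, all the claims follow.

(ii) We use this weak form of the Moser–Wyman formula [13, 14], with $r=r_N$:
$$\frac{B_N}{N!}=\frac{\exp(e^r-1)}{r^N\sqrt{2\pi r(r+1)e^r}}\,\big(1+O(N^{-1/6})\big).$$
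The point $r_N$ minimizes $z\mapsto\exp(e^z)z^{-N}$ over $z>0$. The minimum for $N-1$ divided by the minimum for $N$ therefore lies between $r_{N-1}$ and $r_N$. As $r_N-r_{N-1}=O(1/N)$, it follows for each fixed $h$ that
$$\frac{N!}{(N-h)!}\,\frac{B_{N-h}}{B_N}=r^h\big(1+O(N^{-1/6})\big).\tag{4}$$

Let $\xi_j$ count the communities of size $j$ in a uniform partition. Its $t$th factorial moment is $(j!)^{-t}$ times the left side of (4) with $h=jt$. For $j=1,2$, its mean and variance are thus both $r^j/j!+o(1)$.

Hence $|U|=\xi_1+2\xi_2$ has mean $r^2+r+o(1)$ and variance $O(r^2)$. By Chebyshev's inequality, $\big||U|-r^2\big|\le r^{4/3}$ with probability $1-O(r^{-2/3})$. On this event, $2\mu=\sqrt{|U|-\iota}=r+O(r^{1/3})$.

(iii) Let $u_N$ count the partitions of $N$ nodes without singletons. Given a partition that has a singleton, merge all its singletons with one new node. This is a bijection onto the singleton-free partitions of $N+1$ nodes, so $B_N=u_N+u_{N+1}$.

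Since $u_{N-1}\le B_{N-2}=o(B_{N-1})$, we get $u_N\sim B_{N-1}$. By (4),
$$L_N=u_N+Nu_{N-1}\sim B_{N-1}+NB_{N-2}\sim r^2B_N/N.\qquad∎$$

## Appendix B: Proof of Lemma 3

Write $T=T_{XY}$ and $T'=T_{XZ}$, and let $D$ and $D'$ be the corresponding regions. Then $D\cap D'=e$, and $T_{YZ}$ depends on no edge meeting $e$.

We repeatedly use the following operation. Given $W$, take any zero of $T'$, rescale it to agree with $W$ on $e$, and copy its weights inside $D'$ into $W$. This *pasting* makes $T'$ vanish and changes no weight inside $D$.

After pasting, $X$ and $Z$ tie, so $T=T_{ZY}$. Changing an edge between $e$ and $D\setminus e$ affects neither $T'$ nor $T_{ZY}$, and hence does not affect $T$. The other edges with exactly one endpoint in $e$ are not inside $D$. This proves the first assertion.

Now take any zero $W$ of $T$ and any zero $W'$ of $T'$, and paste $W'$ into $W$. All three partitions tie, and $Y$ remains tied with $Z$ as the weight of $e$ varies. Therefore
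$$T(W^{[a]})=T'\big((W')^{[a]}\big)\qquad\text{for all }a>0.$$
The two zeros were chosen independently, so the common value $\theta(a)$ depends on neither of them. It remains to show that $\theta(a)=\varepsilon\operatorname{sgn}(a-1)$ for some $\varepsilon\in\{-1,0,1\}$.

We have $\theta(1)=0$, and we claim that
$$\begin{aligned}\theta(a)=1,\ \theta(b)\ge0\ &\Longrightarrow\ \theta(ab)=1,\\ \theta(a)=-1,\ \theta(b)\le0\ &\Longrightarrow\ \theta(ab)=-1.\end{aligned}\tag{5}$$
For the first implication, take a zero $W$ of $T$ and paste a zero of $T'$ into $W^{[b]}$. There $Z$ ties with $X$ and is at least as good as $Y$. After multiplying the weight of $e$ by $a$, the partition $X$ strictly beats $Z$, and $Z$ is still at least as good as $Y$. So $T(W^{[ab]})=1$. Reversing the inequalities proves the second implication.

Taking $b=1/a$ in (5) gives $\theta(1/a)=-\theta(a)$. If $\theta$ vanishes identically, we take $\varepsilon=0$. Otherwise the set $\{\theta=1\}$ is nonempty, open by continuity, and closed under multiplication by (5).

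Suppose that this set meets $(1,\infty)$. It then contains an interval in $(1,\infty)$, and the powers of that interval cover all sufficiently large numbers. If some $b<1$ had $\theta(b)\ge0$, we could choose $j$ with $\theta(b^{-j})=1$ and apply (5) $j$ times to get $\theta(1)=1$, a contradiction. Thus $\theta=-1$ on $(0,1)$ and $\theta=1$ on $(1,\infty)$, so $\varepsilon=1$. If the set meets $(0,1)$ instead, the same argument applied to $a\mapsto\theta(1/a)$ gives $\varepsilon=-1$. ∎
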